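# On the smallest gap between Rényi entropies of partial maxima

Claude

*Autonomous unpublished manuscript*

**Abstract:** The difference of two Rényi entropies is unchanged by location and scale, so it can be studied for partial maxima $M_n$ without norming constants. We prove a sharp inequality between Rényi entropies of two finite orders of the powers of an absolutely continuous distribution function. It holds whenever its terms are finite, and max stable laws give equality. We deduce that, for $0<p<q\le\infty$ and every density for which $H_p(M_n)$ and $H_q(M_n)$ are eventually finite, $\limsup_n [H_p(M_n)-H_q(M_n)]$ is at least the corresponding gap of one particular Weibull law. No domain of attraction is assumed. For the Shannon entropy and the min-entropy the bound is $1-e^{-c_E}$, where $c_E$ is Euler's constant. We also determine when the bound is attained.

**Keywords:** Rényi entropy, Partial maxima, Max stable laws, Entropy inequality.

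**MSC classification:** 60G70, 60E15, 94A17

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent random variables (rvs) with a common absolutely continuous distribution function (df) $F$, with density $f$ and extremities $l(F)$ and $r(F)$. The partial maximum $M_n=\max(X_1,\ldots,X_n)$ has df $F^n$. We write $F\in\mathcal D(G)$ if $(M_n-b_n)/a_n$ converges in law to a nondegenerate df $G$ for some $a_n>0$ and $b_n\in\mathbb R$. Up to location and scale, the possible limits are the max stable laws
$$G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0 .$$
Here $G_\gamma$ has the type of the Fréchet law $\Phi_{1/\gamma}$ if $\gamma>0$ and of the Weibull law $\Psi_{-1/\gamma}$ if $\gamma<0$, while $G_0$ is the Gumbel law $\Lambda$.

The Rényi entropy of order $\beta\in(0,\infty)$, $\beta\neq1$, is
$$H_\beta(F)=\frac1{1-\beta}\log\int f(x)^\beta\,dx$$
(Rényi, 1961). The family is completed by the Shannon entropy $H_1(F)=-\int f\log f$ and the min-entropy $H_\infty(F)=-\log\|f\|_\infty$. For a rv $X$ with df $F$ we also write $H_\beta(X)$. The entropy is nonincreasing in $\beta$, and $H_\beta((X-b)/a)=H_\beta(X)-\log a$. Hence, for fixed orders $p<q$, the *gap*
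$$\Delta(F)=H_p(F)-H_q(F)$$
is nonnegative and depends only on the type of $F$. It vanishes exactly when $F$ is uniform on a set.

Earlier work on the limiting entropy of maxima takes place inside a domain of attraction. De Haan and Resnick (1982) proved $L_p$ convergence of the densities of normalized maxima under von Mises and integrability conditions. Saeb (2014a) treated convergence of $H_\beta$, $\beta>1$, for eventually decreasing densities in $L_\beta$, and Saeb (2014b) studied rates. Ravi and Saeb (2014) considered the Shannon entropy, and Johnson (2020) the relative entropy to the Gumbel law. When such results apply to both orders, they give $\Delta(F^n)\to\Delta(G_\gamma)$. Upper bounds on the gap are known for log-concave densities (Bobkov and Madiman, 2011; Fradelizi et al., 2016).

The scaling rule and the entropies of the max stable laws in the appendix of Saeb (2014a) suggest a question that makes sense for every $F$: how small can $\Delta(F^n)$ remain as $n$ grows? There is no obstruction at a single $n$, because $M_n$ is uniform when $F(x)=x^{1/n}$ on $[0,1]$. We shall see that there is none along a sparse subsequence either. Nevertheless, the upper limit of the gap has a positive universal lower bound, attained by a Weibull law. This follows from a non-asymptotic inequality that has the max stable laws as extremals. We know of no earlier results of either kind.

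The main step is an inequality for beta and gamma rvs. Its Gaussian counterpart is a case of the reverse hypercontractivity of Borell (1982). We prove it by monotone transport, the method used by Barthe (1998) and Cordero-Erausquin (2002) for inequalities with Gaussian extremals.

Section 2 states the results and Section 3 proves them. Appendix A contains the computations for max stable laws, and Appendix B lists the known results that we use.

## 2. Main Results

Fix $0<p<q\le\infty$. For every real $s>0$, $F^s$ is an absolutely continuous df. Put
$$Q(t)=F^{\leftarrow}(e^{-t}),\qquad w(t)=e^tf(Q(t)),\qquad t>0 .$$
Thus $w$ is $f/F$ evaluated at $Q$; the function $\log(f/F)$ is the max-score of Johnson (2020). For $F=G_\gamma$ we have $w(t)=t^{1+\gamma}$.

Given $\gamma$, write
$$\nu=1+\gamma,\qquad k_\beta=1+\nu(\beta-1).$$
Let $J$ be the set of $\gamma$ for which $H_p(G_\gamma)$ and $H_q(G_\gamma)$ are finite. It is an interval containing $[-1,0]$, and for $q<\infty$ it is given by $k_p>0$, $k_q>0$. Set $\delta(\gamma)=\Delta(G_\gamma)$ on $J$ and $\delta=+\infty$ elsewhere. By Lemma A.2, $\delta$ has a unique minimizer $\gamma_*\in(-1,0)$. We put
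$$\delta_*=\delta(\gamma_*)=\Delta(\Psi_{\alpha_*})>0,\qquad \alpha_*=-1/\gamma_*>1 .$$

**Theorem 2.1.** Let $q<\infty$, $\gamma\in J$ and $s>0$. For an absolutely continuous df $F$, put $D_\beta(s)=H_\beta(F^s)-H_\beta(G_\gamma^s)$. Each inequality below holds whenever its entropies are finite and its expectation converges absolutely.

(a) If $\gamma>-1$ and $B$ has the Beta$(k_p,k_q-k_p)$ law, then
$$D_p(s)\ge E\,D_q\Big(\frac{ps}{qB}\Big).$$

(b) If $\gamma=-1$, then $D_p(s)\ge D_q(ps/q)$.

(c) If $\gamma<-1$ and $B$ has the Beta$(k_q,k_p-k_q)$ law, then
$$E\,D_p\Big(\frac{qs}{pB}\Big)\ge D_q(s).$$

In each case equality holds if and only if $w(t)/t^{1+\gamma}$ is a.e. constant. When $f>0$ a.e. on $(l(F),r(F))$, this means that $F$ has the type of $G_\gamma$.

**Remark 2.1.** For $\gamma=0$, $p=1$ and $q=s=2$, the inequality reads
$$H_1(F^2)-\int_0^1H_2(F^{1/u})\,du\ \ge\ 1+c_E-\log 4,$$
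with equality for the Gumbel law.

**Theorem 2.2.** Suppose that $H_p(M_n)$ and $H_q(M_n)$ are finite for $n\ge n_0$.

(a) We have
$$\limsup_{n\to\infty}\,[H_p(M_n)-H_q(M_n)]\ge\delta_* .$$

(b) Suppose also that $\sup_{n\ge n_0}\Delta(F^n)<\infty$. Then $H_q(M_n)=O(\log n)$. Along any sequence $N\to\infty$ on which $H_q(M_N)/\log N\to\sigma$,
$$\liminf\ \frac1{\log N}\sum_{n=n_0}^N\frac{H_p(M_n)-H_q(M_n)}{n}\ \ge\ \delta(\sigma).$$

Equality holds in (a) for $F=\Psi_{\alpha_*}$, and in (b) for $F=G_\sigma$, $\sigma\in J$.

Part (b) says that, at a given growth rate of entropy, the max stable law has the smallest average gap.

**Remark 2.2.** For $p=1$ and $q=\infty$ we have $\delta_*=1/\alpha_*=1-e^{-c_E}$. So if $f_n$ is the density of $M_n$, and both terms below are eventually finite, then
$$\limsup_{n\to\infty}\big[H_1(M_n)+\log\|f_n\|_\infty\big]\ge 1-e^{-c_E}=0.4385\ldots .$$
The Weibull law with $\alpha=2.280\ldots$ attains this value.

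**Theorem 2.3.** Suppose that $H_p(M_n)$ and $H_q(M_n)$ are eventually finite. Equality holds in Theorem 2.2(a) if and only if there are $a_n>0$ such that
$$H_\beta(M_n/a_n)\to H_\beta(G_{\gamma_*})\qquad\text{for every }\beta\in[p,q].\tag{2.1}$$
In that case:

(a) $a_n$ is regularly varying with index $\gamma_*$, and $na_nw(t/n)\to t^{1+\gamma_*}$ in Lebesgue measure on compact subsets of $(0,\infty)$;

(b) if $f$ is monotone in a left neighbourhood of $r(F)$, then $F\in\mathcal D(\Psi_{\alpha_*})$.

**Remark 2.3.** Some extra hypothesis is needed in (b). Cut the density of $\Psi_{\alpha_*}$ at points increasing to $0$, and separate consecutive pieces by unit intervals. This leaves $w$, and hence every $H_\beta(M_n)$, unchanged, but it makes $r(F)=\infty$.

The upper limit in Theorem 2.2(a) cannot be replaced by a lower limit.

**Proposition 2.1.** There are a bounded nonincreasing density on a bounded interval and integers $n_j\to\infty$ such that $H_p(M_{n_j})-H_q(M_{n_j})\to0$ for all $0<p<q\le\infty$.

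## 3. Proofs

Let $Y_k$ denote a gamma rv with density $g_k(t)=t^{k-1}e^{-t}/\Gamma(k)$, and let $\psi=\Gamma'/\Gamma$. The letter $C$ denotes finite constants that may change from line to line.

The rv $Q(Y_1/s)$ has df $F^s$, and $0<w<\infty$ a.e. The density $f_s$ of $F^s$ satisfies $f_s(Q(t))=se^{-st}w(t)$. Put
$$L_\beta(s)=\int_0^\infty e^{-\beta st}w(t)^{\beta-1}dt,\qquad L_\infty(s)=\operatorname*{ess\,sup}_{t>0}e^{-st}w(t).$$
Since $\int f_s^\beta=E f_s(Q(Y_1/s))^{\beta-1}$, we obtain
$$
\begin{aligned}
H_\beta(F^s)&=\frac{\log(s^\beta L_\beta(s))}{1-\beta}\quad(\beta\ne1,\infty),\\
H_1(F^s)&=1-\log s-E\log w(Y_1/s),\\
H_\infty(F^s)&=-\log (sL_\infty(s)).
\end{aligned}\tag{3.1}
$$

**Lemma 3.1.** For a Borel function $\varphi:(0,\infty)\to\mathbb R$ and $b>0$, put
$$A_k(b)=\frac1{k-1}\log Ee^{(k-1)\varphi(bY_k)}\quad(k\ne1),\qquad A_1(b)=E\varphi(bY_1).$$
Let $0<k<m$ and let $B$ have the Beta$(k,m-k)$ law. If $A_k(1)$ is finite and $E|A_m(B)|<\infty$, then
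$$A_k(1)\le EA_m(B),$$
with equality if and only if $\varphi$ is a.e. constant.

*Proof.* Constants clearly give equality. By Theorem B.2 we may take $Y_m=Y_k+Y_{m-k}$, with independent summands, and $B=Y_k/Y_m$. Then $B$ is independent of $Y_m$.

Let $k<1$. Theorem B.1, applied conditionally on $B$, and then Jensen's inequality give
$$e^{(k-1)A_k(1)}=Ee^{(k-1)\varphi(BY_m)}\ge Ee^{(k-1)A_m(B)}\ge e^{(k-1)EA_m(B)}.$$
The first inequality is strict unless $\varphi$ is a.e. constant. As $k-1<0$, this is the claim. For $k=1$, integrate $E\varphi(bY_m)\le A_m(b)$ against the law of $B$; the equality case is the same.

Now let $k>1$. Subtracting a constant from $\varphi$, we may assume that $A_k(1)=0$. Then $\pi=e^{(k-1)\varphi}g_k$ is a positive probability density on $(0,\infty)$.

We first check that $\pi$ has a finite mean. Put $v(t)=te^{\varphi(t)}$ and $\theta=(k-1)/(m-1)$. Choose $b\in(\theta,1)$ with $A_m(b)<\infty$, that is, with $\int e^{-t/b}v^{m-1}dt<\infty$. By Hölder's inequality,
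$$\Gamma(k)\int t\pi(t)\,dt=\int\big(e^{-t/b}v^{m-1}\big)^\theta\,te^{-(1-\theta/b)t}dt<\infty .$$

Let $T$ be the increasing bijection of $(0,\infty)$ for which $T(Y_k)$ has density $\pi$. By Theorem B.3, $T$ is locally absolutely continuous, and $\pi(T)T'=g_k$ a.e. With $S(t)=T(t)-t$, this equation becomes
$$(k-1)\Big[\varphi(T(t))+\log\frac{T(t)}t\Big]=S(t)-\log T'(t).\tag{3.2}$$
Since $ET(Y_k)<\infty$, $T$ is bounded near $0$ and $k>1$, both $S(Y_k)$ and $S(Y_k)/Y_k$ are integrable. The function $g_kT$ tends to $0$ at $0$. Being integrable, it also tends to $0$ along a sequence going to infinity. Integration by parts, with $T'\ge0$, therefore shows that $T'(Y_k)$ is integrable and that
$$ES'(Y_k)=E\Big[\Big(1-\frac{k-1}{Y_k}\Big)S(Y_k)\Big].\tag{3.3}$$

Put $c=(m-k)/(k-1)$. We substitute $u=T(t)$ in
$$e^{(m-1)A_m(b)}=\frac1{b^m\Gamma(m)}\int_0^\infty e^{(m-1)\varphi(u)}u^{m-1}e^{-u/b}du .$$
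This gives $e^{(m-1)A_m(b)}=E\exp\Xi_b(bY_m)$, where, by (3.2),
$$\Xi_b=(m-1)\Big[\varphi(T)+\log\frac Tt\Big]-\frac Sb+\log T'=\Big(1+c-\frac1b\Big)S-c\log T'.$$
Let $R=T'-1-\log T'\ge0$. Since $1/B=1+Y_{m-k}/Y_k$,
$$\Xi_B(Y_k)=\Big(c-\frac{Y_{m-k}}{Y_k}\Big)S(Y_k)-cS'(Y_k)+cR(Y_k).$$
The first two terms are integrable. Their sum has mean zero by (3.3), because $Y_{m-k}$ is independent of $Y_k$ and has mean $c(k-1)$. Jensen's inequality, conditionally on $B$, now gives
$$(m-1)EA_m(B)\ge E\,\Xi_B(Y_k)=c\,ER(Y_k)\ge0 .$$
Equality forces $T'=1$ a.e. Then $T(t)=t$, and $\varphi=0$ a.e. by (3.2). $\square$

**Proof of Theorem 2.1.** Put $W(t)=w(t)t^{-\nu}$. Applying (3.1) to $F$ and to $G_\gamma$, we find, for $k_\beta>0$,
$$D_\beta(s)=-\frac1{\beta-1}\log E\,W\Big(\frac{Y_{k_\beta}}{\beta s}\Big)^{\beta-1},\qquad D_1(s)=-E\log W(Y_1/s).\tag{3.4}$$

If $\nu\neq0$, take $\varphi(t)=\nu^{-1}\log W(t/z)$ with $z>0$. Then (3.4) says that
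$$D_\beta\Big(\frac z{\beta b}\Big)=-\nu A_{k_\beta}(b).$$
Part (a) is Lemma 3.1 with $z=ps$ and $(k,m)=(k_p,k_q)$. Part (c) is Lemma 3.1 with $z=qs$ and $(k,m)=(k_q,k_p)$. If $\nu=0$, then $k_p=k_q=1$, and (b) is Theorem B.1 for the rv $\log W(Y_1/(ps))$.

In all three cases equality means that $W$ is a.e. constant. If $f>0$ a.e. on $(l(F),r(F))$, then $Q$ is locally absolutely continuous with $Q'=-1/w$, by Theorem B.3. So $W$ is constant exactly when $Q$ is an increasing affine function of $(t^{-\gamma}-1)/\gamma=G_\gamma^{\leftarrow}(e^{-t})$, read as $-\log t$ for $\gamma=0$. $\square$

In the next two lemmas we assume that
$$H_p(F^n),\ H_q(F^n)\text{ are finite for }n\ge n_0,\qquad \sup_{n\ge n_0}\Delta(F^n)<\infty.\tag{3.5}$$
This condition is inherited by every pair of orders in $[p,q]$. Put $x_0=\log(2n_0)$, and define
$$h_\beta(x)=H_\beta(F^{e^x})\quad(x\ge x_0),\qquad h_\beta(x)=h_\beta(x_0)\quad(x<x_0).$$

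**Lemma 3.2.** Under (3.5), $h_\beta$ is finite and Lipschitz on $\mathbb R$ for each $\beta\in[p,q]$. Consequently $h_p-h_q$ is bounded, and its upper limit at $+\infty$ equals $\limsup_n\Delta(F^n)$.

*Proof.* Choose $\beta_1,\beta_2\in(p,q)\setminus\{1\}$ such that
$$\lambda=\frac{\beta_1-1}{\beta_2-1}\in(0,1).\tag{3.6}$$
Then $\beta_1=\lambda\beta_2+1-\lambda$, so there is $\rho\in(0,1)$ with $\rho\beta_1>\lambda\beta_2$. Hölder's inequality and (3.1) give, for integers $n\ge n_0$,
$$
\begin{aligned}
L_{\beta_1}(\rho n)&=\int\big(e^{-\beta_2nt}w^{\beta_2-1}\big)^\lambda e^{-(\rho\beta_1-\lambda\beta_2)nt}dt
\le Cn^{\lambda-1}L_{\beta_2}(n)^\lambda\\
&=CL_{\beta_1}(n)\exp\{(1-\beta_1)(H_{\beta_2}(F^n)-H_{\beta_1}(F^n))\}\le CL_{\beta_1}(n).
\end{aligned}
$$
The function $L_{\beta_1}$ is nonincreasing. Fixing $\rho'\in(\rho,1)$ and taking $n=\lceil s\rceil$, we get $L_{\beta_1}(\rho's)\le CL_{\beta_1}(s)$ for large real $s$. Iteration gives $L_{\beta_1}(s)\le CL_{\beta_1}(2s)$ for large $s$. Hence
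$$|H_\beta(F^{2n})-H_\beta(F^n)|\le C,\qquad n\ge n_0,\tag{3.7}$$
first for $\beta=\beta_1$, and then, by (3.5), for every $\beta\in[p,q]$.

Let $s\ge2n_0$ and $n=\lfloor s/2\rfloor$, so that $2n\le s\le4n$. If $\beta\ne1$, including $\beta=\infty$, the function $\ell=\log L_\beta$ is finite, convex and nonincreasing on $[n_0,\infty)$. By (3.7), its right derivative satisfies
$$0\ge\ell'(s)\ge\frac{\ell(2n)-\ell(n)}n\ge-\frac Cs .$$
So $h_\beta$ is Lipschitz.

If $\beta=1$, the rv $I=-\log f_n(M_n)-H_1(F^n)$ has mean zero, and
$$Ee^{(1-\beta_1)I}=\exp\{(1-\beta_1)(H_{\beta_1}(F^n)-H_1(F^n))\}\le C .$$
This bounds one of the equal numbers $EI^+$ and $EI^-$, so $E|I|\le C$. Put $Z(t)=\log w(t)-E\log w(Y_1/n)$. Since $I$ has the law of $Y_1-1-Z(Y_1/n)$, we have $\int ne^{-nt}|Z(t)|dt\le C$. By (3.1),
$$s\frac d{ds}H_1(F^s)=-1-\int_0^\infty s(1-st)e^{-st}Z(t)\,dt .$$
This is bounded, because $|s(1-st)e^{-st}|\le Cne^{-nt}$ for $2n\le s\le4n$. $\square$

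**Lemma 3.3.** Assume (3.5), let $\gamma$ be an interior point of $J$, and put $d_\beta(x)=h_\beta(x)-\gamma x-H_\beta(G_\gamma)$.

(i) There are square integrable rvs $\eta,\zeta$ with $E\eta-E\zeta=\delta'(\gamma)$ and
$$\liminf_{x\to\infty}\,[Ed_p(x+\zeta)-Ed_q(x+\eta)]\ge0 .$$
If $\gamma>-1$, then $\zeta=0$ and $\eta$ has a density.

(ii) There is a constant $C_\gamma$ such that, for each $\epsilon>0$, all sufficiently large $x$ and all $y>x$,
$$\int_x^y(h_p-h_q)\ge(\delta(\gamma)-\epsilon)(y-x)+\delta'(\gamma)\big[h_q(y)-h_q(x)-\gamma(y-x)\big]-C_\gamma .$$

*Proof.* (i) By Lemma A.1, $d_\beta(x)=D_\beta(e^x)$ for $x\ge x_0$. Let $q<\infty$. In cases (a), (b) and (c) of Theorem 2.1, take respectively
$$(\eta,\zeta)=\Big(\log\frac p{qB},\,0\Big),\qquad\Big(\log\frac pq,\,0\Big),\qquad\Big(0,\,\log\frac q{pB}\Big).$$
The expectations converge absolutely by Lemma 3.2. Theorem 2.1 therefore gives $Ed_p(x+\zeta)\ge Ed_q(x+\eta)$ for $x\ge x_0+\log(q/p)$. By Theorem B.2 and (A.1),
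$$E\eta-E\zeta=\psi(k_q)-\psi(k_p)+\log(p/q)=\delta'(\gamma).$$

Let $q=\infty$, so that $\nu>0$. Take $\zeta=0$ and $\eta=\log(p\nu/Y_{k_p})$. Again $E\eta=\delta'(\gamma)$ by (A.1). For a finite $\beta>p$, the rv just constructed for the pair $(p,\beta)$ can be realized as
$$\eta_\beta=\log\frac{pY_{k_\beta}}{\beta Y_{k_p}}=\eta+\log\frac{Y_{k_\beta}}{\nu\beta},$$
with the coupling of Theorem B.2. The last term has mean $\psi(k_\beta)-\log(\nu\beta)$ and variance $\psi'(k_\beta)$. Both tend to $0$ as $\beta\to\infty$.

Let $K$ be a Lipschitz constant of $d_\infty$. Since $h_\beta\ge h_\infty$, we have for large $x$
$$d_p(x)\ge Ed_\beta(x+\eta_\beta)\ge Ed_\infty(x+\eta)-KE|\eta_\beta-\eta|-[H_\beta(G_\gamma)-H_\infty(G_\gamma)].$$
Let $x\to\infty$ and then $\beta\to\infty$, using Lemma A.1.

(ii) If $d$ is Lipschitz with constant $K$, then for every real $z$,
$$\Big|\int_x^y[d(u+z)-d(u)]du-z[d(y)-d(x)]\Big|\le Kz^2.$$
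Indeed, the expression inside the absolute value is $\int_0^z[d(y+v)-d(y)-d(x+v)+d(x)]dv$. Apply this to $d_p$ with $z=\zeta$ and to $d_q$ with $z=\eta$. Since $d_p-d_q$ is bounded,
$$\int_x^y[Ed_p(u+\zeta)-Ed_q(u+\eta)]du=\int_x^y(d_p-d_q)-\delta'(\gamma)[d_q(y)-d_q(x)]+O(1),$$
uniformly in $x$ and $y$. By (i), the left side is at least $-\epsilon(y-x)$ for large $x$. As $d_p-d_q=h_p-h_q-\delta(\gamma)$, the claim follows. $\square$

**Proof of Theorem 2.2.** We begin with (b). Lemma 3.2 gives $H_q(M_n)=O(\log n)$ and
$$\sum_{n=n_0}^N\frac{\Delta(F^n)}n=\int_{x_0}^{\log N}(h_p-h_q)+O(1).$$
In Lemma 3.3(ii), fix $x$, put $y=\log N$ and divide by $\log N$. Letting $N\to\infty$ and then $\epsilon\to0$, we see that the lower limit in (b) is at least $\delta(\gamma)+\delta'(\gamma)(\sigma-\gamma)$ for every interior point $\gamma$ of $J$. By Lemma A.2, the supremum of these numbers is $\delta(\sigma)$.

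Part (a) is trivial if $\Delta(F^n)$ is unbounded. Otherwise $H_q(M_N)/\log N$ has a convergent subsequence, and (b) gives $\limsup_n\Delta(F^n)\ge\delta(\sigma)\ge\delta_*$. The equality statements follow from Lemma A.1. $\square$

**Lemma 3.4.** Let $\eta$ have a density, mean zero and finite variance. Let $u:\mathbb R\to\mathbb R$ be Lipschitz, with $u(x)=o(|x|)$ as $|x|\to\infty$. If $u(x)\ge Eu(x+\eta)$ for all $x$, then $u$ is constant.

*Proof.* Take a smooth, compactly supported $\chi\ge0$ that equals $1$ near $0$. Put $\Theta_R(z)=\int\chi(x/R)u(x+z)dx$. Then
$$\Theta_R''(z)=\int\chi''(y)\,\frac{u(Ry+z)-u(z)}R\,dy .$$
This is bounded uniformly in $R$ and $z$, and it tends to $0$ for each $z$ as $R\to\infty$. By Taylor's formula, $E\eta=0$ and dominated convergence,
$$\int\chi(x/R)[u(x)-Eu(x+\eta)]dx=-E\int_0^\eta(\eta-z)\Theta_R''(z)dz\longrightarrow0 .$$
The bracket is continuous and nonnegative, so it vanishes identically. Theorem B.5 now shows that, for each $y$, the bounded function $u(\cdot+y)-u(\cdot)$ is constant. Hence $u$ is affine, and the growth condition makes it constant. $\square$

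**Proof of Theorem 2.3.** Condition (2.1) implies $\Delta(F^n)\to\delta_*$. Conversely, suppose that $\limsup_n\Delta(F^n)=\delta_*$. Then (3.5) holds. Define $\nu$, $k_\beta$, $W$ and $d_\beta$ with $\gamma=\gamma_*$. We claim that
$$d_\beta(x+y)-d_q(x)\to0\quad(x\to\infty)\qquad\text{for all }y\in\mathbb R,\ \beta\in[p,q].\tag{3.8}$$

Fix $\beta\in(p,q)$ and a sequence $x_j\to\infty$. By Lemma 3.2 and the Arzelà–Ascoli theorem, we may pass to a subsequence along which
$$d_b(x_j+\cdot)-d_q(x_j)\to u_b,\qquad b\in\{p,\beta,q\},$$
locally uniformly. The limits are Lipschitz and $u_q(0)=0$. It suffices to show that all three vanish.

The hypothesis gives $u_p\le u_q$. Lemma 3.3(i) and dominated convergence then give
$$u_q(x)\ge u_p(x)\ge Eu_q(x+\eta),\qquad E\eta=\delta'(\gamma_*)=0 .\tag{3.9}$$
Next apply Lemma 3.3(ii) on $[x_j+x,x_j+y]$, with an arbitrary $\gamma\in(-1,0)$. Let $j\to\infty$ and then $\epsilon\to0$. Since $\delta(\gamma)\ge\delta_*$, we obtain
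$$\delta'(\gamma)\big[u_q(y)-u_q(x)-(\gamma-\gamma_*)(y-x)\big]\le C_\gamma,\qquad x<y .$$
The number $\delta'(\gamma)$ has the sign of $\gamma-\gamma_*$. Taking $\gamma$ arbitrarily close to $\gamma_*$ on either side shows that $u_q(x)=o(|x|)$. Lemma 3.4 gives $u_q=0$, and then (3.9) gives $u_p=0$.

Lemma 3.3(i) also applies, at $\gamma_*$, to the pairs $(\beta,q)$ and $(p,\beta)$. The first gives $u_\beta\ge0$. The second gives $Eu_\beta(x+\tilde\eta)\le0$ for all $x$, for some rv $\tilde\eta$. Hence $u_\beta=0$, and (3.8) is proved.

Put $a_n=n^{\gamma_*}\exp d_q(\log n)$. By (3.8), this sequence is regularly varying with index $\gamma_*$ and satisfies (2.1). Any other sequence satisfying (2.1) is asymptotically equivalent to it.

To finish (a), put
$$W_n(t)=na_nw(t/n)t^{-\nu}=e^{d_q(\log n)}W(t/n).$$
Take $\beta_1,\beta_2,\lambda$ as in (3.6). For $\beta\in\{\beta_1,\beta_2\}$ and $z>0$, (3.4) and (3.8) give
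$$\int_0^\infty e^{-zt}t^{k_\beta-1}W_n(t)^{\beta-1}dt\to\int_0^\infty e^{-zt}t^{k_\beta-1}dt .$$
By Theorem B.4, $\int_KW_n^{\beta-1}\to|K|$ for every compact interval $K\subset(0,\infty)$. With $V_n=W_n^{\beta_2-1}$, it follows that
$$\int_K\big(\lambda V_n+1-\lambda-V_n^\lambda\big)\,dt\to0 .$$
The function $\lambda v+1-\lambda-v^\lambda$ is nonnegative on $(0,\infty)$ and bounded away from zero outside each neighbourhood of $1$. So $V_n\to1$ in measure on $K$, and hence $W_n\to1$ in measure on $K$.

For (b), the functions $t\mapsto na_nf(Q(t/n))=e^{-t/n}na_nw(t/n)$ are monotone on any fixed bounded interval once $n$ is large. They converge in measure to the continuous function $t^\nu$, so they converge locally uniformly on $(0,\infty)$. Monotonicity also forces $f>0$ in a left neighbourhood of $r(F)$. Hence $Q$ is locally absolutely continuous on some interval $(0,t_0)$, with $Q'=-1/w$. For each $t>0$,
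$$\frac{Q(t/n)-Q(1/n)}{a_n}=\int_t^1\frac{du}{na_nw(u/n)}\to\frac{t^{-\gamma_*}-1}{\gamma_*}.$$
Since $M_n$ has the law of $Q(Y_1/n)$, we conclude that $F\in\mathcal D(G_{\gamma_*})=\mathcal D(\Psi_{\alpha_*})$. $\square$

**Proof of Proposition 2.1.** Put $n_j=2^{j^3}$ and $\tau_j=j/n_j$ for $j\ge1$. Let $\log w$ be continuous, with slope $n_j$ on $(\tau_{j+1},\tau_j)$ and slope $1$ on $(\tau_1,\infty)$. It is concave and increasing, and its increment on $(\tau_{j+1},\tau_j)$ is at most $j$. Hence
$$\int_0^\infty \frac{dt}{w(t)}\le C+C\sum_i\tau_ie^{i^2}<\infty .$$
Define $Q(t)=\int_t^\infty du/w(u)$ and $F(Q(t))=e^{-t}$. Then $F$ is supported on a bounded interval. Its density, given by $f(Q(t))=e^{-t}w(t)$, is bounded and nonincreasing there.

Let $R_j(t)=e^{-n_jt}w(t)/L_\infty(n_j)$. By concavity, $R_j=1$ on $(\tau_{j+1},\tau_j)$. For $0<p<1$, (3.1) gives
$$\exp\{(1-p)(H_p(M_{n_j})-H_\infty(M_{n_j}))\}=\int_0^\infty n_je^{-n_jt}R_j(t)^{p-1}dt .$$
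We have $R_j(t)\ge e^{-n_j(t-\tau_j)}$ for $t>\tau_j$, and $R_j\ge e^{-i^2}$ on $(\tau_{i+1},\tau_i)$ for $i>j$. The integral is therefore at most
$$1+\frac{e^{-j}}p+\sum_{i>j}i\,e^{i^2}2^{(i-1)^3-i^3},$$
which tends to $1$. This proves the claim for $p<1$ and $q=\infty$. The other cases follow because $H_\beta$ is nonincreasing in $\beta$. $\square$

## Appendix A

For finite $\beta\ne1$, the next lemma is Lemma A.1 of Saeb (2014a) in the parametrization by $\gamma$. For $\beta=1$ see Ravi and Saeb (2014).

**Lemma A.1.** For $\beta<\infty$, $H_\beta(G_\gamma)$ is finite if and only if $k_\beta>0$. The entropy $H_\infty(G_\gamma)$ is finite if and only if $\nu\ge0$. In these cases $H_\beta(G_\gamma^s)=\gamma\log s+H_\beta(G_\gamma)$, and
$$H_\beta(G_\gamma)=\frac{\log\Gamma(k_\beta)-k_\beta\log\beta}{1-\beta},\qquad H_1(G_\gamma)=1+\nu c_E,\qquad H_\infty(G_\gamma)=\nu-\nu\log\nu,$$
with $0\log0=0$. If $\nu>0$, then $H_\beta(G_\gamma)\to H_\infty(G_\gamma)$ as $\beta\to\infty$.

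*Proof.* Put $w(t)=t^\nu$ in (3.1). The last assertion follows from Stirling's formula. $\square$

**Lemma A.2.** The function $\delta$ is strictly convex on $J$ and has a unique minimizer $\gamma_*\in(-1,0)$. For every $\sigma\in\mathbb R$,
$$\delta(\sigma)=\sup_{\gamma\in\operatorname{int}J}\,[\delta(\gamma)+\delta'(\gamma)(\sigma-\gamma)].$$
For $(p,q)=(1,\infty)$ we have $\delta_*=-\gamma_*=1-e^{-c_E}$.

*Proof.* Lemma A.1 gives
$$\delta'(\gamma)=\begin{cases}\psi(k_q)-\psi(k_p)+\log(p/q),&q<\infty,\\ \log(p\nu)-\psi(k_p),&q=\infty.\end{cases}\tag{A.1}$$
The function $\kappa(k)=(k-1)\psi'(k)$ is strictly increasing on $(0,\infty)$, with limit $1$. On $(0,1]$ this follows from $\psi'>0$ and $\psi''<0$. For $k=1+x>1$ it follows from
$$\kappa(1+x)=\int_0^\infty e^{-u}\frac{u/x}{e^{u/x}-1}\,du .$$
For $\nu\ne0$ we have $\delta''=(\kappa(k_q)-\kappa(k_p))/\nu$, where $\kappa(k_\infty)$ is read as $1$. This is positive, since $k_q-k_p$ has the sign of $\nu$. For $\nu=0$ and $q<\infty$, $\delta''=(q-p)\psi'(1)>0$.

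By (A.1), $\delta'<0$ just to the right of $-1$. Also $\delta'(0)>0$, because $\psi(x)-\log x$ increases strictly to $0$. This locates $\gamma_*$.

The supremum formula is clear for interior points $\sigma$. At a finite endpoint of $J$ there are two possibilities. Either one of $k_p,k_q$ tends to $0$, and then $\delta\to\infty$; or $q=\infty$ and $\nu\to0$, and then $\delta$ is continuous up to the endpoint. In both cases $|\delta'|\to\infty$ by (A.1). Letting $\gamma$ approach the endpoint proves the formula at and beyond it.

For $(p,q)=(1,\infty)$ we have $\delta=1+\nu c_E-\nu+\nu\log\nu$. Its minimum is at $\nu=e^{-c_E}$ and equals $1-e^{-c_E}$. $\square$

## Appendix B

**Theorem B.1** (Power means; Hardy et al., 1952, Chapter VI). For a real rv $Z$, the function $\theta\mapsto\theta^{-1}\log Ee^{\theta Z}$, read as $EZ$ at $\theta=0$, is nondecreasing. If it takes the same finite value at two points, then $Z$ is a.s. constant.

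**Theorem B.2** (Beta and gamma rvs; see Lukacs, 1955). Let $Y_k$ and $Y_{m-k}$ be independent gamma rvs. Their sum $Y_m$ is a gamma rv of shape $m$, and $Y_k/Y_m$ has the Beta$(k,m-k)$ law and is independent of $Y_m$. Also, by differentiation of the gamma integral, $\log Y_k$ has mean $\psi(k)$ and variance $\psi'(k)$.

**Theorem B.3** (Zarecki; see Natanson, 1955, Chapter IX). If a continuous strictly increasing function on a compact interval has an a.e. positive derivative, then its inverse is absolutely continuous.

**Theorem B.4** (Feller, 1971, Section XIII.1, Theorem 2a). Let $\mu_n,\mu$ be measures on $[0,\infty)$. If $\int e^{-zt}d\mu_n\to\int e^{-zt}d\mu<\infty$ for all sufficiently large $z$, then $\mu_n[0,t]\to\mu[0,t]$ at every continuity point of the limit.

**Theorem B.5** (Choquet and Deny, 1960). If $\eta$ is a real rv with a density, then every bounded continuous function $v$ with $v(x)=Ev(x+\eta)$ for all $x$ is constant.

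## References

- Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 335–361.
- Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57, 4940–4954.
- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180, 225–234.
- Choquet, G. and Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 799–801.
- Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 257–269.
- De Haan, L. and Resnick, S. I. (1982). Local limit theorems for sample extremes. *Ann. Probab.* 10, 396–413.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*. arXiv:1508.04093.
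- Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.
- Johnson, O. (2020). Information-theoretic convergence of extreme values to the Gumbel distribution. arXiv:2007.03569.
- Lukacs, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* 26, 319–324.
- Natanson, I. P. (1955). *Theory of Functions of a Real Variable*, Vol. I. Ungar.
- Ravi, S. and Saeb, A. (2014). On convergence of entropy of distribution functions in the max domain of attraction of max stable laws. arXiv:1402.0277.
- Rényi, A. (1961). On measures of entropy and information. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1, 547–561.
- Saeb, A. (2014a). On Rényi entropy convergence of the max domain of attraction. arXiv:1402.0947.
- Saeb, A. (2014b). Rates of convergence for Rényi entropy in extreme value theory. arXiv:1402.4316.
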